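\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for a Jacobi-Type Eigensolver\\
for Scaled Diagonally Dominant Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gemignani's Jacobi-type iteration computes the $m$-th eigenpair of a real
symmetric matrix of order $n\geq 3$ by annihilating entries of the $m$-th row
only. His main theorem gives a linear rate for the first $n$ cycles when the
diagonal is nonzero and sorted and the scaled off-diagonal norm is at most
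$\frac1{11}\min\{1/n,\gamma\}$, where $\gamma>0$ is the minimum relative gap in
the spectrum. We give a short, self-contained proof, which follows an exact
eigenvector through the iteration and estimates no rotation angle. It also
improves the constant in the rate, needs only the relative gap of the $m$-th
eigenvalue, and extends to all cycles.
\end{abstract}

\noindent\textbf{Key words.} Jacobi method, scaled diagonal dominance, relative
gap, Gauss--Seidel iteration

\smallskip
\noindent\textbf{AMS subject classification.} 65F15

\section{Introduction}

This paper deals with the convergence of a Jacobi-type method for one prescribed
eigenpair of a nearly diagonal symmetric matrix. Such matrices arise, for
instance, when a known eigendecomposition is updated after a small perturbation.

The cyclic Jacobi method computes all eigenpairs, at a cost of $O(n^3)$ operations
per cycle. Its asymptotic quadratic convergence for distinct eigenvalues is
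classical \cite{Wilkinson}. For graded matrices it is more informative to scale
the entries by the diagonal and to measure gaps in the relative sense
\cite{BarlowDemmel,DemmelVeselic}. Quadratic convergence in these terms was
established by Mateja\v{s} for positive definite \cite{Matejas2000} and for
indefinite matrices \cite{Matejas2008}.

Gemignani \cite{Gemignani} recently proposed to take all pivots in the $m$-th row,
so that a cycle costs $O(n^2)$ operations. Let $\alpha_0$ be the scaled
off-diagonal norm of the input, whose diagonal is nonzero and sorted, and let
$\gamma>0$ be the minimum relative gap in its spectrum. The main theorem of
\cite[Section~3.1]{Gemignani} assumes $n\geq3$ and
$\alpha_0\leq\frac1{11}\min\{1/n,\gamma\}$. It states that the scaled off-diagonal
norm is at most $1.001\,\alpha_0$ throughout the first $n$ cycles, and that after
$\ell\leq n$ cycles the scaled off-diagonal norm of the $m$-th row is at most
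\begin{equation}\label{old}
\left(\frac{2.8\cdot1.001\,\alpha_0}{\gamma}\right)^{\ell}\alpha_0 .
\end{equation}
The proof, which is the only one we know of, identifies a cycle with a part of a
serial Jacobi sweep. It then takes the two assertions from Lemma~3 and Theorem~6
of \cite{Matejas2008}, so its substance lies in that 26-page analysis of the full
method.

Here we prove the theorem directly, from two observations. First, one step
increases the squared scaled off-diagonal norm of any set of rows containing the
two pivot rows by at most a fourth-order term. This is a $2\times2$ computation
that involves no gap. Second, on the coordinates of the exact eigenvector a cycle
acts like a Gauss--Seidel sweep, which contracts by the Cauchy--Schwarz
inequality. We never bound a rotation angle or follow the fill-in of an
annihilated entry. The only outside result used is Weyl's monotonicity theorem.
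The argument replaces $2.8\cdot1.001$ by $1.2$ in \eqref{old}. It also replaces
$\gamma$ by the relative gap of the wanted eigenvalue, both in the hypothesis and
in the bound.

Several ingredients have precedents. Lemma~\ref{weyl} is a known localization
result, see Barlow and Demmel \cite{BarlowDemmel}. For positive definite matrices
the scaled $2\times2$ transformation in Lemma~\ref{step} is familiar from Demmel
and Veseli\'c \cite{DemmelVeselic}. Obtaining the factor $1.001$ from a relative
growth of $O(n^{-2})$ per step is the strategy of \cite{Gemignani,Matejas2008}.
Relaxation on the eigenvector equation is a classical algorithm in its own right
\cite{Ruhe}; for us it is only a tool of analysis.

Section~\ref{two} explains the idea on an example and proves two lemmas.
Section~\ref{three} recalls the algorithm and proves the theorem.
Section~\ref{four} contains concluding remarks.

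\section{Motivating Example and Preliminaries}\label{two}

Let $A$ be symmetric of order $3$ and let $Aw=\lambda w$. Annihilate the entry
$(1,3)$ and then the entry $(2,3)$ by Jacobi rotations. Call the resulting
matrices $A'$, $A''$ and the rotated eigenvectors $w'$, $w''$. The first rotation
does not change the second coordinate, and the second rotation does not change
the first. Hence the first row of $A'w'=\lambda w'$ and the second row of
$A''w''=\lambda w''$ read
\[
(\lambda-a'_{1,1})\,w''_1=a'_{1,2}\,w_2,\qquad
(\lambda-a''_{2,2})\,w''_2=a''_{2,1}\,w''_1 .
\]
These exact identities have the form of a Gauss--Seidel sweep for a homogeneous
system. They contain neither the angles nor the coordinate $w_3$. If the
off-diagonal coefficients are small compared with the diagonal ones, then the
first two coordinates contract. We shall carry out this argument in scaled form.

Throughout, $A=(a_{i,j})\in\mathbb R^{n\times n}$ is symmetric, with nonzero
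diagonal entries and eigenvalues $\lambda_1\leq\dots\leq\lambda_n$. As in
\cite{Gemignani}, we write
\[
D=\diag(A),\qquad H=(h_{i,j})=|D|^{-1/2}A|D|^{-1/2},\qquad \Omega(H)=H-\diag(H),
\]
so that $h_{i,i}=\pm1$, and
\[
\off(H)=\|\Omega(H)\|_F,\qquad
\off(H(i,:))=\Big(\sum_{j\neq i}h_{i,j}^2\Big)^{1/2}.
\]
For nonsingular $A$ the relative gaps are
\[
\gamma_m=\min_{j\neq m}\frac{|\lambda_m-\lambda_j|}{|\lambda_m|+|\lambda_j|}\leq 1,
\qquad \gamma=\min_m\gamma_m .
\]
The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $X\preceq Y$
means that $Y-X$ is positive semidefinite. Weyl's monotonicity theorem
\cite[Section~4.3]{HornJohnson} says that if $X\preceq Y$ are symmetric, then
$\lambda_j(X)\leq\lambda_j(Y)$ for every $j$.

\begin{lemma}\label{weyl}
If $a_{1,1}\leq\dots\leq a_{n,n}$ and $\alpha=\off(H)<1$, then
$|\lambda_j-a_{j,j}|\leq\alpha|a_{j,j}|$ for every $j$. In particular, $A$ is
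nonsingular.
\end{lemma}

\begin{proof}
Since $\|\Omega(H)\|\leq\alpha$, we have
$D-\alpha|D|\preceq A\preceq D+\alpha|D|$. The maps $x\mapsto x\pm\alpha|x|$ are
increasing, so both outer matrices have sorted diagonals. Apply Weyl's theorem.
\end{proof}

A \emph{Jacobi step} in the plane $(p,m)$ is a transformation $A'=Q^TAQ$ with
$a'_{p,m}=0$, where $Q$ is orthogonal and acts only on the coordinates $p$ and $m$.

\begin{lemma}\label{step}
Let $\alpha=\off(H)\leq\frac14$, let $A'$ be obtained by a Jacobi step in the
plane $(p,m)$, and put $\eta=|h_{p,m}|$. Then $A'$ has nonzero diagonal entries,
so its scaled matrix $H'$ exists. For every index set $J\supseteq\{p,m\}$, the sums
$s=\sum_{i\in J}\off(H(i,:))^2$ and $s'=\sum_{i\in J}\off(H'(i,:))^2$ satisfy
\begin{equation}\label{growth}
s'-s\leq\frac{\eta\,(s-2\eta)}{1-\eta}\leq\frac{\alpha^4}{6}.
\end{equation}
\end{lemma}

\begin{proof}
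Let $B$ be the $2\times2$ pivot block of $A$ and let $\Delta=\diag(B)$. We have
$B=UMU^T$, where $U$ and $M=\diag(\mu_1,\mu_2)$ are the pivot blocks of $Q$ and
$A'$. Since $\eta<1$, the block $B$ is nonsingular, and so $\mu_1\mu_2\neq0$. For
$j\notin\{p,m\}$,
\begin{equation}\label{pair}
(h'_{j,p},\,h'_{j,m})=(h_{j,p},\,h_{j,m})\,T,\qquad T=|\Delta|^{1/2}\,U\,|M|^{-1/2}.
\end{equation}
Put $P=U|M|U^T$. From $\pm B\preceq P$ we get $P_{i,i}\geq|B_{i,i}|$. As the rows
of $U$ are orthogonal, we also have
\[
|P_{1,2}|=|u_{1,1}u_{2,1}|\,\big||\mu_1|-|\mu_2|\big|
\leq|u_{1,1}u_{2,1}|\,|\mu_1-\mu_2|=|B_{1,2}|.
\]
Thus $(TT^T)^{-1}=|\Delta|^{-1/2}P|\Delta|^{-1/2}$ has diagonal entries at least
$1$ and off-diagonal entries of modulus at most $\eta$. Its eigenvalues are
therefore at least $1-\eta$, that is, $\|T\|^2\leq1/(1-\eta)$.

Among the entries counted in $s$, the two pivot entries become zero. The other
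entries in rows or columns $p$ and $m$ come in pairs, which are transformed by
\eqref{pair} or by its transpose. The remaining entries do not change. Hence
$s'\leq(s-2\eta^2)/(1-\eta)$, which is the first inequality. The second follows
from $\eta(s-2\eta)\leq s^2/8\leq\alpha^4/8$ and $1-\eta\geq\frac34$.
\end{proof}

\section{The Algorithm}\label{three}

Fix $m\in\{1,\dots,n\}$. For a matrix with sorted diagonal and for tolerance zero,
Algorithm~1 of \cite{Gemignani} repeats the following \emph{cycle} of $n-1$ steps.

\begin{quote}
\textbf{Algorithm 1} (one cycle). For $p=1,\dots,m-1$ and then for
$p=n,n-1,\dots,m+1$, perform a Jacobi step in the plane $(p,m)$. Place the smaller
eigenvalue of the pivot block in diagonal position $\min\{p,m\}$ and the larger
one in position $\max\{p,m\}$.
\end{quote}

\begin{remark}\label{mono}
The diagonal entries of a symmetric $2\times2$ matrix lie between its eigenvalues.
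Hence, during the iteration, $a_{j,j}$ never increases if $j<m$ and never
decreases if $j>m$.
\end{remark}

\subsection{Convergence Analysis}

We work in exact arithmetic. Let $A^{(0)}=A$, and let $A^{(k)}=Q_k^TA^{(k-1)}Q_k$
be the result of the $k$-th step, performed in the plane $(p_k,m)$. Let $H^{(k)}$
be $A^{(k)}$ scaled by its own diagonal, and set
\[
\alpha_k=\off(H^{(k)}),\qquad \epsilon_k=\off(H^{(k)}(m,:)).
\]
By symmetry, $2\epsilon_k^2\leq\alpha_k^2$. Since $\gamma\leq\gamma_m$, the next
statement contains the main theorem of \cite{Gemignani}; the bound \eqref{old}
follows by taking $k=\ell(n-1)$.

\begin{theorem}\label{main}
Let $A\in\mathbb R^{n\times n}$, $n\geq3$, be symmetric with nonzero diagonal
entries $a_{1,1}\leq\dots\leq a_{n,n}$. Suppose that $\gamma_m>0$ and
$\alpha_0\leq\frac1{11}\min\{\frac1n,\gamma_m\}$, and put
$q=1.2\,\alpha_0/\gamma_m$. Then for $0\leq k\leq n(n-1)$ the scaled iterate
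$H^{(k)}$ of Algorithm~1 exists, and
\begin{enumerate}
\item $\alpha_k\leq1.001\,\alpha_0$;
\item $\epsilon_k\leq\sqrt2\,q^{\ell}\epsilon_0\leq q^{\ell}\alpha_0$, where
$\ell=\lfloor k/(n-1)\rfloor$ is the number of completed cycles.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda=\lambda_m$, $\beta=1.001\,\alpha_0$, $\delta=\beta^4/6$,
$g=\frac78\gamma_m$ and $\theta=\beta/g=1.144\,\alpha_0/\gamma_m$. These constants
satisfy
\begin{equation}\label{const}
\beta<\frac1{27},\qquad \theta\leq q<\frac19,\qquad
n^2\delta\leq\frac{\beta^2}{720},\qquad
\alpha_0^2+\frac{\beta^2}{600}\leq\beta^2 .
\end{equation}

\medskip\noindent\emph{Step 1: the off-diagonal part stays small.}
Lemma~\ref{step} with $J=\{1,\dots,n\}$ shows by induction that $H^{(k)}$ exists
and that $\alpha_k^2\leq\alpha_0^2+k\delta\leq\beta^2$ for $k\leq n(n-1)$. This
proves assertion~1. It also shows that each of the first $n$ cycles, leading from
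$A^{(k_0)}$ to $A^{(k_1)}$ with $k_1=k_0+n-1$, satisfies
\begin{equation}\label{room}
\alpha_{k_0}^2+(n-1)\delta\leq\beta^2 .
\end{equation}

Let $\omega_k=\off(H^{(k)}(p_k,:))$. For $k_0\leq k\leq k_1$, let $s_k$ be the sum
of $\off(H^{(k)}(i,:))^2$ over $i\in\{m,p_{k+1},\dots,p_{k_1}\}$, that is, over
row $m$ and the rows not yet visited in this cycle. Then
$s_{k_0}=\alpha_{k_0}^2$. For $k>k_0$, Lemma~\ref{step} with
$J=\{m,p_k,\dots,p_{k_1}\}$ gives $s_k+\omega_k^2\leq s_{k-1}+\delta$. Summing and
using \eqref{room}, we obtain
\begin{equation}\label{rows}
\sum_{k=k_0+1}^{k_1}\omega_k^2\leq\beta^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the other diagonal entries stay away from
$\lambda$.}
For $j<m$, Lemma~\ref{weyl} gives
\[
\lambda-a_{j,j}\geq\gamma_m|\lambda_j|-\alpha_0|a_{j,j}|
\geq\big(\gamma_m(1-\alpha_0)-\alpha_0\big)|a_{j,j}|\geq g|a_{j,j}|,
\]
because $1-\frac1{33}-\frac1{11}>\frac78$. Thus $a_{j,j}+g|a_{j,j}|\leq\lambda$
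for $j<m$, and likewise $a_{j,j}-g|a_{j,j}|\geq\lambda$ for $j>m$. The maps
$x\mapsto x\pm g|x|$ are increasing, so by Remark~\ref{mono} every step preserves
these inequalities. Hence
\begin{equation}\label{gap}
|\lambda-a^{(k)}_{j,j}|\geq g\,|a^{(k)}_{j,j}|\qquad(j\neq m,\ k\geq0).
\end{equation}

\medskip\noindent\emph{Step 3: the eigenvector coordinates contract.}
Let $w^{(0)}$ be a unit eigenvector of $A$ for $\lambda$ and let
$w^{(k)}=Q_k^Tw^{(k-1)}$, so that $A^{(k)}w^{(k)}=\lambda w^{(k)}$. We omit the
superscript when all quantities refer to the same $k$. Put $z=|D|^{1/2}w$. The
$j$-th row of the eigenvector equation, divided by $|a_{j,j}|^{1/2}$, is
\begin{equation}\label{eig}
r_j:=\frac{\lambda-a_{j,j}}{|a_{j,j}|}\,z_j=\sum_{i\neq j}h_{j,i}\,z_i .
\end{equation}
Let $\hat z$ and $\hat r$ be the vectors $z$ and $r$ without their $m$-th entries,
and set $\rho_k=\|\hat r^{(k)}\|$. By \eqref{gap},
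\begin{equation}\label{zr}
\|\hat z^{(k)}\|\leq\rho_k/g .
\end{equation}

Consider again a cycle from $k_0$ to $k_1$. For $j\neq m$, the number $r_j$ is
determined by $a_{j,j}$ and $w_j$. It can therefore change only once in the cycle,
at the step with $p_k=j$. Every entry of $\hat r^{(k)}$ thus has either its
initial or its final value, and
\begin{equation}\label{mid}
\rho_k^2\leq\rho_{k_0}^2+\rho_{k_1}^2\qquad(k_0\leq k\leq k_1).
\end{equation}
Just after the step with $p_k=j$ we have $h^{(k)}_{j,m}=0$, so $z_m$ does not
occur in the sum in \eqref{eig}. By the Cauchy--Schwarz inequality,
\[
|r_j^{(k_1)}|=|r_j^{(k)}|\leq\omega_k\|\hat z^{(k)}\|\leq\omega_k\,\rho_k/g .
\]
Squaring and summing over the cycle, we find from \eqref{rows} and \eqref{mid} that
\[
\rho_{k_1}^2\leq\theta^2\big(\rho_{k_0}^2+\rho_{k_1}^2\big).
\]
Hence $\rho_{k_1}^2\leq\frac{81}{80}\theta^2\rho_{k_0}^2\leq q^2\rho_{k_0}^2$.
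Iterating, and using \eqref{mid} inside a cycle, we get
\begin{equation}\label{decay}
\rho_k^2\leq(1+q^2)\,q^{2\ell}\rho_0^2\leq\tfrac98\,q^{2\ell}\rho_0^2,
\qquad \ell=\lfloor k/(n-1)\rfloor .
\end{equation}

\medskip\noindent\emph{Step 4: back to the $m$-th row.}
Fix $k$. Since $r=\Omega(H)z$, inequality \eqref{zr} gives
$\|\hat z\|\leq\beta\|z\|/g\leq\|z\|/9$. Thus $\|\hat z\|^2\leq z_m^2/80$, and in
particular $z_m\neq0$. From $\lambda=w^TAw=z^THz$ and $h_{i,i}=\pm1$ it follows that
\begin{equation}\label{zm}
\big||\lambda|-z_m^2\big|\leq\|\hat z\|^2+\beta\|z\|^2
\leq\frac{1+81\beta}{80}\,z_m^2\leq\frac{z_m^2}{20}.
\end{equation}
By \eqref{eig} and \eqref{zr}, $\hat r$ differs from $z_m\,(h_{j,m})_{j\neq m}$ by
a vector of norm at most $\beta\|\hat z\|\leq\rho_k/9$. Hence
\begin{equation}\label{equiv}
\tfrac89\,\rho_k\leq\epsilon_k|z_m|\leq\tfrac{10}9\,\rho_k .
\end{equation}
Together, \eqref{zm} and \eqref{equiv} give
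$\frac34\rho_k^2\leq|\lambda|\,\epsilon_k^2\leq\frac43\rho_k^2$. We use the upper
bound at $k$, then \eqref{decay}, and then the lower bound at $0$:
\[
|\lambda|\,\epsilon_k^2\leq\tfrac43\,\rho_k^2\leq\tfrac32\,q^{2\ell}\rho_0^2
\leq2\,q^{2\ell}\,|\lambda|\,\epsilon_0^2 .
\]
Since $\lambda\neq0$ and $2\epsilon_0^2\leq\alpha_0^2$, assertion~2 follows.
\end{proof}

Like the original theorem, Theorem~\ref{main} covers $n$ cycles. A few more lines
remove this restriction. They also give an eigenvalue estimate of the kind proved
by Hari and Drma\v{c} \cite{HariDrmac}.

\begin{corollary}\label{all}
Under the hypotheses of Theorem~\ref{main}, its conclusions hold for all $k\geq0$.
Moreover,
\[
\frac{|\lambda_m-a^{(k)}_{m,m}|}{|a^{(k)}_{m,m}|}
\leq\frac{9\,\epsilon_k^2}{7\,\gamma_m},
\]
and hence $a^{(k)}_{m,m}\to\lambda_m$.
\end{corollary}

\begin{proof}
By Lemma~\ref{step}, condition \eqref{room} implies that $H^{(k)}$ exists and that
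$\alpha_k\leq\beta$ throughout the cycle. The proof above therefore applies for as
long as all cycles satisfy \eqref{room}. Number the cycles from $0$, and suppose
that cycles $0,\dots,L-1$ satisfy it, where $L\geq n$.

In cycle $\ell$, with $n\leq\ell<L$, every pivot satisfies
$\eta\leq q^\ell\alpha_0\leq9^{-\ell}/(11n)$ by assertion~2. By the first
inequality in \eqref{growth}, a step increases $\alpha_k^2$ by at most
$\frac43\eta\beta^2$. The whole cycle thus increases it by at most
$\frac4{33}9^{-\ell}\beta^2$. The sum of these bounds over $\ell\geq3$ is at most
$\beta^2/5000$. By \eqref{const},
\[
\alpha_{L(n-1)}^2+(n-1)\delta\leq\alpha_0^2+n^2\delta+\frac{\beta^2}{5000}
\leq\alpha_0^2+\frac{\beta^2}{600}\leq\beta^2 .
\]
So cycle $L$ satisfies \eqref{room}, and by induction all cycles do.

Finally, \eqref{eig} with $j=m$, together with \eqref{zr} and \eqref{equiv}, gives
\[
\frac{|\lambda-a_{m,m}|}{|a_{m,m}|}\,|z_m|\leq\epsilon_k\|\hat z\|
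\leq\frac{\epsilon_k\rho_k}{g}\leq\frac{9\,\epsilon_k^2}{8g}\,|z_m| .
\]
Divide by $|z_m|$ and recall that $8g=7\gamma_m$. Convergence follows because
$\epsilon_k\to0$ and $|a^{(k)}_{m,m}|\leq\|A\|$.
\end{proof}

\begin{remark}
Of the pivot order we used only that every $p\neq m$ occurs exactly once per
cycle. Theorem~\ref{main} and Corollary~\ref{all} therefore hold for any such
order, even if it changes from one cycle to the next. The eigenvalues other than
$\lambda_m$ may be multiple.
\end{remark}

\section{Conclusion and Future Work}\label{four}

The convergence theorem of \cite{Gemignani} follows from one $2\times2$ estimate
and the eigenvector equation, without the convergence theory of the full Jacobi
method. The proof also separates the roles of the two hypotheses. The bound on
$\alpha_0/\gamma_m$ makes a cycle contract, while the bound on $n\alpha_0$ limits
the growth of the scaled off-diagonal norm accumulated over many steps. It would
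be interesting to replace the latter by a condition independent of $n$. Another
natural question is whether following an invariant subspace gives an equally short
analysis of a block version for clustered eigenvalues.

\begin{thebibliography}{9}

\bibitem{BarlowDemmel}
J.~Barlow and J.~Demmel, \emph{Computing accurate eigensystems of scaled
diagonally dominant matrices}, SIAM J. Numer. Anal., 27 (1990), pp.~762--791.

\bibitem{DemmelVeselic}
J.~Demmel and K.~Veseli\'c, \emph{Jacobi's method is more accurate than QR},
SIAM J. Matrix Anal. Appl., 13 (1992), pp.~1204--1245.

\bibitem{Gemignani}
L.~Gemignani, \emph{A Jacobi-type eigensolver for diagonally dominant symmetric
matrices}, arXiv:2605.25613, 2026.

\bibitem{HariDrmac}
V.~Hari and Z.~Drma\v{c}, \emph{On scaled almost-diagonal Hermitian matrix pairs},
SIAM J. Matrix Anal. Appl., 18 (1997), pp.~1000--1012.

\bibitem{HornJohnson}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge
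University Press, Cambridge, 2013.

\bibitem{Matejas2000}
J.~Mateja\v{s}, \emph{Quadratic convergence of scaled matrices in Jacobi method},
Numer. Math., 87 (2000), pp.~171--199.

\bibitem{Matejas2008}
J.~Mateja\v{s}, \emph{Quadratic convergence bounds of scaled iterates by the
serial Jacobi methods for indefinite Hermitian matrices}, Electron. J. Linear
Algebra, 17 (2008), pp.~62--87.

\bibitem{Ruhe}
A.~Ruhe, \emph{SOR-methods for the eigenvalue problem with large sparse matrices},
Math. Comp., 28 (1974), pp.~695--710.

\bibitem{Wilkinson}
J.~H. Wilkinson, \emph{Note on the quadratic convergence of the cyclic Jacobi
process}, Numer. Math., 4 (1962), pp.~296--300.

\end{thebibliography}
\end{document}
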